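# Safe Reinforcement Learning without the Intersample Margin: Sharp Guarantees for Truncated Policy Gradient

Claude

*Autonomous unpublished manuscript*

**Abstract.** Policy-gradient (PG) methods for sampled-data systems achieve intersample safety by truncating a stochastic policy to a control barrier function (CBF) constraint, tightened by a margin proportional to the sampling period $\delta$. We ask how long learning stays safe if the margin is left out. We first show that truncated exploration supplies a margin of its own. For a fixed truncated Gaussian policy and barrier gain $\alpha$, the violation probability is at most $\exp(-(1+o(1))\log^2(1/\delta)/(2\alpha\delta))$, and this exponent is exact on a general class of plants. We then show that learning erodes this protection slowly. At a fixed normalized step size, PG is safe with overwhelming probability for order $\delta^{-2}$ updates, for every bounded reward. Finally, we prove on a planar integrator that the order $\delta^{-2}$ is optimal, and that gradient noise alone can cause the failure.

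## I. Introduction

Reinforcement learning (RL) on physical systems must respect state constraints while it explores. One approach truncates a stochastic policy to the inputs allowed by a CBF and optimizes over the truncated class [2]. When inputs are held between updates, however, the CBF inequality can fail during a hold. Sharma and Sivaranjani [1] therefore tighten it by a margin $M_\psi\delta$, where $M_\psi$ is a known bound on how fast the barrier expression can decrease. Their algorithm, `SASPG`, is then safe at all times.

In the sampled-data literature, exact safety is obtained from such margins [3] or from an added input term pointing into the safe set [4, Thm. 3]. Without a modification, the general guarantee is *practical safety*, which is invariance of a slightly enlarged set [4, Thm. 2], [5]. These results are deterministic and do not say how likely a violation is under random exploration.

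A second line of work bounds exit probabilities for discrete-time CBFs through conditional means and variances [6], [7]. There, randomness is a disturbance, and intersample behavior is not analyzed. The mean of a truncated Gaussian has also been used as a smooth deterministic safety filter [8], [9]. That mean lies strictly inside the constraint, which suggests that truncation might make the margin unnecessary. However, PG can move the policy toward the edge of the constraint.

In this paper, we determine how much protection truncation provides and how long it survives learning. To our knowledge, neither question has been studied. Our contributions are the following.

- First, we prove a nonasymptotic bound on the probability of leaving the original safe set without a margin, and we identify its exact exponent. We also show that projecting the same Gaussian onto the constraint gives an exponent of strictly smaller order.
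- Second, we show that the `SASPG` parameter grows at most like the square root of the number of updates. This gives order $\delta^{-2}$ safe updates. The algorithm needs no knowledge of $M_\psi$, and the proof needs neither gradient dominance nor regularity of the reward.
- Third, we prove matching failure times in two regimes. In one, the reward drives the policy to the edge of the constraint. In the other, gradient noise does so.

Several ingredients have precedents. Squared-logarithm lower tails are known for geometrically weighted sums of independent variables [10]. The second part of Lemma III.1 is a variant of known inequalities for log-concave densities [11], [12]. Growth of a parameter norm under gradient noise is familiar from weight normalization [13]. We prove the versions that we need.

### Organization

Section II defines the margin-free algorithm. Section III treats a fixed policy, and Section IV treats learning. Section V shows that the number of safe updates is optimal. All proofs are in Appendix A.

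### Notation

We write $\|\cdot\|$ for the Euclidean norm and its induced norm. The distribution $\operatorname{Geom}(z)$ has mass $z(1-z)^k$ at $k\ge0$. Positive constants $c,C$ may change from line to line. Unless stated otherwise, they depend only on the data in Sections II-A and II-B, and not on $\delta$, $\theta$, the reward, or the algorithm parameters. "Small $\delta$" means below a threshold with the same dependence.

## II. Problem Formulation

### A. System and Safety

Consider $\dot x=f(x)+g(x)u$, where $f,g$ are locally Lipschitz and $u$ lies in a compact box $\mathcal U\subset\mathbb R^m$ with nonempty interior. The input $u_k$ is held on $[t_k,t_{k+1})$, where $t_k=k\delta$, and $x_k=x(t_k)$. The safe set is $\mathcal S=\{h\ge0\}$, with $h$ continuously differentiable. For a locally Lipschitz extended class-$\mathcal K$ function $\alpha_1$, let

$$\psi(x,u):=L_fh(x)+L_gh(x)u+\alpha_1(h(x)).$$

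**Assumption II.1.** There are $\delta_0,M_\psi,h_0>0$ such that:

1. For $x\in\mathcal S$ and constant $u\in\mathcal U$, the solution $x(s;x,u)$ exists on $[0,\delta_0]$ and satisfies $\psi(x(s;x,u),u)\ge\psi(x,u)-M_\psi s$.
2. $m_{\rm act}:=\inf_{x\in\mathcal S}\max_{u\in\mathcal U}\psi(x,u)>0$.
3. The initial state satisfies $h(x_0)\ge h_0$ almost surely.

The first two conditions are those of [1] with $\psi$ known exactly. The third keeps the initial state away from the boundary. We fix $\alpha>0$ with $\alpha_1(y)\le\alpha y$ on $[0,h_0]$, and we always take $\delta\le\delta_0$.

The policies of [1] are supported on

$$\mathcal C_\delta(x):=\{u\in\mathcal U:\psi(x,u)\ge M_\psi\delta\}.$$

We use the margin-free set $\mathcal C_0(x)$ instead. A *violation* occurs at time $\tau:=\inf\{t:h(x(t))<0\}$. Our upper bounds control the earlier time

$$\tau_*:=\inf\{t:h(x(t))\le b\},\qquad b:=M_\psi\delta/\alpha.$$

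### B. Truncated Policies

The base policy is $\mathcal N(\mu(x)+\Phi(x)\theta,\sigma^2I_m)$, where $\theta\in\mathbb R^p$ and $\mu,\Phi$ are measurable and bounded on $\mathcal S$. Truncation to $\mathcal C_0(x)$ gives

$$\pi_\theta(u\mid x)\propto\exp\Big(\zeta^\top u-\frac{\|u-\mu(x)\|^2}{2\sigma^2}\Big)\mathbf 1_{\mathcal C_0(x)}(u),\qquad \zeta:=\frac{\Phi(x)\theta}{\sigma^2}.\tag{1}$$

We write $\mathbb P_\theta$ for the resulting trajectory law. Let $\Lambda$ bound the oscillation of $\|u-\mu(x)\|^2/(2\sigma^2)$ over $u\in\mathcal U$, uniformly on $\mathcal S$. Set $a:=\operatorname{diam}(\mathcal U)\sup_{\mathcal S}\|\Phi\|/\sigma^2$.

### C. Margin-Free SASPG

Let $r$ be a measurable reward with $|r|\le\bar r$, and let $\gamma\in(0,1)$ and $q=\sqrt\gamma$. After a violation, a rollout enters an absorbing state with $\Phi=0$ and a constant reward, which we regard as a value of $r$.

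We use the estimator of [1]. Draw $K\sim\operatorname{Geom}(1-\gamma)$ and $H\sim\operatorname{Geom}(1-q)$ independently, and run $\pi_\theta$ from a fresh initial state for $K+H+1$ holds. Draw $v\sim\pi_\theta(\cdot\mid x_K)$, conditionally independently of the rollout. With $r_k=r(x_k,u_k)$, set

$$A=\frac{\Phi(x_K)^\top(u_K-v)}{\sigma^2},\qquad \widehat Q=\sum_{i=0}^Hq^ir_{K+i},\qquad \widehat g=\frac{\widehat QA}{1-\gamma}.$$

The update is $\theta_{j+1}=\theta_j+\eta\overline g_j$, where $\overline g_j$ averages a batch of $B$ independent estimates at $\theta_j$. Define the *normalized step size* $\bar\eta$ and the *erosion rate* $\omega$ by

$$\bar\eta:=\frac{\eta\bar r}{(1-\gamma)(1-q)},\qquad \omega:=\bar\eta\sqrt{1-\gamma}+\frac{\bar\eta^2}{B}.\tag{2}$$

We assume $0<\bar\eta\le1$ throughout. The reward and the parameters $\gamma,\eta,B$ may depend on $\delta$.

## III. Intersample Safety of Truncated Policies

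We begin with two properties of (1). The first limits the probability of an input near the edge of the CBF constraint. The second is uniform in $\theta$ and will control learning.

**Lemma III.1.** *Suppose Assumption II.1 holds, $x\in\mathcal S$, and $u\sim\pi_\theta(\cdot\mid x)$. Then, for all $y\ge0$,*

$$\mathbb P(\psi(x,u)\le y)\le\kappa_\theta y,\qquad \kappa_\theta:=\frac{m+\Lambda+a\|\theta\|}{m_{\rm act}}.\tag{3}$$

*Furthermore, $G(u):=\max_{w\in\mathcal C_0(x)}\zeta^\top(w-u)\ge0$ satisfies*

$$\mathbb E\,G\le m+\Lambda,\qquad \mathbb E\,e^{G/2}\le2^me^{\Lambda/2}.\tag{4}$$

*Proof:* See Appendix A, item (i).

The CBF constraint forces any approach to the boundary to take time of order $\log(1/\delta)$. A violation therefore requires a long run of inputs near the edge of the constraint, and (3) makes such runs rare.

**Theorem III.2 (Safety without a Margin).** *Suppose Assumption II.1 holds. For every $\theta$, every $t\ge0$, and every integer $\ell\ge1$ with $\alpha\delta(\ell+1)\le\log(h_0/(2b))$,*

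$$\mathbb P_\theta(\tau_*\le t)\le\Big(1+\frac t\delta\Big)\left[\frac{2e\kappa_\theta M_\psi}{\alpha\ell}\,e^{\alpha\delta(\ell+3)/2}\right]^\ell.\tag{5}$$

*In particular, if $\delta$ is small and $\kappa_\theta M_\psi\delta\le e^{-6}$, then*

$$\mathbb P_\theta(\tau_*\le t)\le(1+t/\delta)\,e^{-1/(\alpha\delta)}\quad\text{for all }t\ge0.\tag{6}$$

*Proof:* See Appendix A, item (ii).

On some plants, holding an admissible input never causes a violation. For a lower bound, we therefore assume that a held input can graze the boundary and leave.

**Assumption III.3 (Grazing Inputs).** The set $\mathcal S$ is compact, $\psi$ is continuously differentiable, and $\alpha_1(y)=\alpha y$. Whenever $h(x)=0$, some $u\in\operatorname{int}\mathcal U$ satisfies $\psi(x,u)=0$ and $\nabla_x\psi(x,u)^\top(f(x)+g(x)u)<0$.

**Theorem III.4 (Exact Exponent).** *Under Assumptions II.1 and III.3, there is $h_1>0$ with the following property. Fix $\theta$ and an initial state with $0<h(x_0)\le h_1$. As $\delta\to0$, uniformly for $2\alpha^{-1}\log(1/\delta)\le t\le e^{1/\delta}$,*

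$$\mathbb P_\theta(\tau\le t)=\exp\left(-(1+o(1))\frac{\log^2(1/\delta)}{2\alpha\delta}\right).\tag{7}$$

*If the base Gaussian sample is instead projected onto $\mathcal C_0(x)$, the violation probability is at least $\exp(-C_\theta\log(1/\delta)/\delta)$, where $C_\theta$ may depend on $\theta$.*

*Proof:* See Appendix A, item (iii).

The leading exponent in (7) involves only the barrier gain and the sampling period. It does not depend on the plant, its dimension, or the mean and variance of the policy.

## IV. Intersample Safety during Learning

The guarantee (6) lasts until $\|\theta\|$ reaches order $1/\delta$. Each update moves $\theta$ by at most $a\bar\eta$, which gives only order $1/(\bar\eta\delta)$ safe updates. We improve this using the identity

$$\theta^\top A=G(v)-G(u_K).$$

By (4), the right-hand side is of order one however large $\theta$ is. The radial part of an update thus shrinks like $1/\|\theta\|$.

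**Lemma IV.1.** *Under Assumption II.1, for every $z>0$, with probability at least $1-e^{-z}$,*

$$\|\theta_j\|^2\le\|\theta_0\|^2+C\omega j+16z\quad\text{for all }j\ge0.$$

*The constant $C$ depends only on $m,\Lambda,a$.*

*Proof:* See Appendix A, item (iv).

**Theorem IV.2 (Safe Learning Time).** *Under Assumption II.1, there is $c>0$ such that the following holds for small $\delta$. If*

$$\|\theta_0\|^2+\omega T\le c/\delta^2,\tag{8}$$

*then, with probability at least*

$$1-e^{-c/\delta^2}-\frac{3BT}{1-\gamma}\,e^{-1/(\alpha\delta)},$$

*every rollout in the first $T$ batches has $h(x(t))>b$ at all times, and all of $\theta_0,\dots,\theta_T$ satisfy the deployment bound (6).*

*Proof:* See Appendix A, item (v).

For fixed $\gamma$, $B$, and problem constants, the schedule prescribed in [1, Thm. V.2] for accuracy $\varepsilon$ has $\omega T=O(\varepsilon^{-1}\log(1/\varepsilon))$. For fixed $\theta_0$, it satisfies (8) whenever $\varepsilon$ exceeds a sufficiently large multiple of $\delta^2\log(1/\delta)$.

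*Remark IV.3.* If $M_\psi$ is known, an almost-sure guarantee can be retained for small $\delta$ by using $\mathcal C_\delta(x)$ only when $h(x)\le b$. Holds starting in this layer are safe because $\psi\ge0$ throughout them. Any other hold would need time at least $\alpha^{-1}\log2$ to cross the layer, by (10) below. This algorithm coincides with ours until the layer is reached. On the event in Theorem IV.2, it therefore never uses its margin.

## V. Optimality of the Safe Learning Time

We now show that order $1/(\omega\delta^2)$ updates can suffice for failure. Consider the planar integrator in the unit disc:

$$\dot x=u,\quad \mathcal U=[-1,1]^2,\quad h(x)=\tfrac12(1-\|x\|^2),\quad \alpha_1(y)=y.$$

Take $x_0=0$, the base policy $\mathcal N(\theta,I_2)$, and $\theta_0=0$. Here $\psi(x,u)=h(x)-x^\top u$. Assumptions II.1 and III.3 hold, with $\delta_0=1$, $M_\psi=6$, and $m_{\rm act}=1/2$.

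**Lemma V.1.** *There is $C_0>0$ such that, for small $\delta$ and every $\theta$ with $\|\theta\|\ge R_\delta:=C_0/\delta$,*

$$\mathbb P_\theta\big(\tau\le9\log(1/\delta)\big)\ge1-C\delta.$$

*Proof:* See Appendix A, item (vi).

Thus the iterate with index $N_{\rm dep}:=\min\{j:\|\theta_j\|\ge R_\delta\}$ is unsafe to deploy. Let $N_{\rm tr}$ be the number of batches up to and including the first that contains a violation.

**Theorem V.2 (Matching Failure Times).** *For this system and small $\delta$, the following hold.*

1. *Fix $\gamma\in(0,1)$. There is a reward, depending on $\delta$, with $\bar r=1$ such that, for all $\bar\eta\le1$ and $B\ge1$,*
$$\mathbb E\,N_{\rm dep}\le\frac{C}{\omega\delta^2}.$$
*For each $\beta\in(0,1]$, there is also a continuous reward independent of $\delta$ with $\mathbb E\,N_{\rm dep}\le C/(\omega\delta^{2+\beta})$. Here constants may depend on $\gamma$ and $\beta$.*

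2. *Suppose $1-\gamma\le\delta/\log(1/\delta)$. Let $r$ be any reward of constant sign with $|r|\ge r_{\min}>0$. There is $C_1\ge1$ such that, if $\bar\eta\ge C_1B\sqrt{1-\gamma}$, then*
$$\mathbb E\,N_{\rm tr}\le\frac{CB}{\bar\eta^2\delta^2}\le\frac{2C}{\omega\delta^2}.$$
*If $r$ is constant, the first inequality holds for every $\bar\eta\le1$. Here constants may depend on $r_{\min}/\bar r$.*

*Proof:* See Appendix A, item (vii).

Part 1 covers the fixed discount factor and arbitrarily small step sizes of [1]. Part 2 concerns rollouts long enough to reach the boundary. Its step size exceeds the range of the convergence theorem in [1], but the condition holds for any fixed $\bar\eta$ and $B$ as $\delta\to0$. In that regime, a penalty near the boundary cannot prevent the failure as long as $r_{\min}/\bar r$ stays fixed.

## VI. Conclusion

We showed that truncated exploration protects a sampled-data system without an explicit margin, and we found the exact exponent of its violation probability. This protection survives order $1/(\omega\delta^2)$ PG updates, and that order is attained in two regimes. Our constants are not optimized, and the results concern first-order CBFs and fixed-variance policies with means affine in $\theta$. We have not determined whether the factor $\sqrt{1-\gamma}$ in $\omega$ is optimal between the two regimes.

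## Appendix A. Proofs

### (i) Proof of Lemma III.1

Fix $w\in\mathcal C_0(x)$ and $s\in[0,1)$. The map $u\mapsto(1-s)u+sw$ sends the convex set $\mathcal C_0(x)$ into itself and has Jacobian $(1-s)^m$. By convexity, it increases $\|u-\mu(x)\|^2/(2\sigma^2)$ by at most $s\Lambda$. A change of variables therefore gives, for measurable $F\ge0$,

$$\mathbb E\,F(u)\ge(1-s)^me^{-s\Lambda}\,\mathbb E\Big[F\big((1-s)u+sw\big)\,e^{s\zeta^\top(w-u)}\Big].\tag{9}$$

First choose $w$ with $\psi(x,w)\ge m_{\rm act}$, and let $F$ be the indicator of $\{\psi(x,\cdot)\ge sm_{\rm act}\}$. Since $\psi$ is affine in $u$ and $|\zeta^\top(w-u)|\le a\|\theta\|$,

$$\mathbb P(\psi\ge sm_{\rm act})\ge(1-s)^me^{-s(\Lambda+a\|\theta\|)}\ge1-s(m+\Lambda+a\|\theta\|).$$

Letting $s\downarrow y/m_{\rm act}$ proves (3) for $y<m_{\rm act}$. For larger $y$, it is trivial.

Next let $w$ maximize $\zeta^\top w$, and take $F=1$. This gives $\mathbb E\,e^{sG}\le(1-s)^{-m}e^{s\Lambda}$. The choice $s=1/2$ proves the second bound in (4). Jensen's inequality and $s\downarrow0$ prove the first. ∎

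### (ii) Proof of Theorem III.2

Write $\psi_i=\psi(x_i,u_i)$ if $t_i<\tau_*$, and $\psi_i=\infty$ otherwise. Suppose $\tau_*\in[t_k,t_{k+1})$, and let $s_0$ be the last time before $\tau_*$ at which $h=h_0$. On $[s_0,\tau_*]$ we have $0\le h\le h_0$. Hence $y=h+b$ satisfies, during hold $i$,

$$\dot y\ge\psi_i-M_\psi\delta-\alpha h=\psi_i-\alpha y.\tag{10}$$

Integration gives

$$2b\ge h_0e^{-\alpha(\tau_*-s_0)}+\int_{s_0}^{\tau_*}e^{-\alpha(\tau_*-s)}\psi_{\lfloor s/\delta\rfloor}\,ds.$$

Both terms are nonnegative. The first forces $\tau_*-s_0\ge(\ell+1)\delta$, so the interval contains holds $k-\ell,\dots,k-1$. The second then implies

$$\sum_{i=1}^\ell e^{-\alpha(i+1)\delta}\psi_{k-i}\le\frac{2M_\psi}{\alpha}.\tag{11}$$

By (3), the conditional expectation of $e^{-\lambda\psi_i}$ given the past is at most $\int_0^\infty\lambda e^{-\lambda y}\kappa_\theta y\,dy=\kappa_\theta/\lambda$. Markov's inequality and successive conditioning bound the probability of (11) by

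$$e^{2\lambda M_\psi/\alpha}\prod_{i=1}^\ell\frac{\kappa_\theta e^{\alpha(i+1)\delta}}{\lambda}.$$

Taking $\lambda=\alpha\ell/(2M_\psi)$ and summing over $k\le t/\delta$ proves (5).

For (6), take $\ell=\lfloor1/(\alpha\delta)\rfloor$. For small $\delta$, this choice is admissible, $\ell\ge1/(2\alpha\delta)$, and $\alpha\delta(\ell+3)\le2$. The bracket in (5) is then at most $4e^2\kappa_\theta M_\psi\delta\le e^{-2}$. ∎

### (iii) Proof of Theorem III.4

*Upper bound.* Take the largest admissible $\ell$ in (5). Then $\alpha\delta\ell=\log(1/\delta)+O(1)$. The logarithm of the bracket is

$$-\log\ell+\tfrac12\log(1/\delta)+O(1)=-(\tfrac12+o(1))\log(1/\delta).$$

The prefactor has logarithm $O(1/\delta)$, which is negligible.

*Lower bound.* Wherever $\psi(x,\cdot)$ has a zero, $m_{\rm act}>0$ forces $L_gh(x)\ne0$. Each grazing input therefore extends continuously to a zero of $\psi(x,\cdot)$ at nearby states. By compactness, there are $h_1,\rho,c_1>0$ and a measurable choice $u_x$ on $\{0\le h\le h_1\}$ with these properties:

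- We have $\psi(x,u_x)=0$, and the ball $\mathcal B_x$ of radius $\rho$ about $u_x$ lies in $\mathcal U$.
- For $u\in\mathcal B_x$ and $s\in[0,\rho]$, we have $\psi(x(s;x,u),u)\le\psi(x,u)-c_1s$.

For such $x_k$, for $u_k\in\mathcal B_{x_k}\cap\mathcal C_0(x_k)$, and for small $\delta$, integrating $\dot h=-\alpha h+\psi$ gives

$$h(x_{k+1})\le e^{-\alpha\delta}h(x_k)+\delta\psi(x_k,u_k)-c_1\delta^2/4.\tag{12}$$

Fix $\epsilon\in(0,1/2)$, and let $z_k=h_1(e^{-\alpha\delta}+\epsilon\alpha\delta)^k$, which decreases for small $\delta$. Call step $k$ *tight* if a violation has already occurred, or if $u_k\in\mathcal B_{x_k}$ and $0\le\psi(x_k,u_k)\le\epsilon\alpha z_k$. If the first $k$ steps are tight and contain no violation, induction in (12) yields

$$h(x_k)\le z_k-\frac{c_1\delta^2}{4}\sum_{i<k}e^{-\alpha i\delta}.$$

For $k\ge1/(\alpha\delta)$, the subtracted term is at least $c_1\delta/(8\alpha)$. Let $\ell$ be the first index with $z_\ell<c_1\delta/(8\alpha)$, so that $\ell\sim\log(1/\delta)/((1-\epsilon)\alpha\delta)$. Then $\ell$ tight steps force a violation by time $\ell\delta\le2\alpha^{-1}\log(1/\delta)$.

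For fixed $\theta$, the density (1) is uniformly bounded below on its support. Since $L_gh$ is bounded, the tight inputs contain a central slab of $\mathcal B_{x_k}$ with thickness proportional to $z_k$. Given that the earlier steps are tight, step $k$ is thus tight with probability at least $c_{\epsilon,\theta}z_k$. Hence

$$\log\mathbb P_\theta(\tau\le\ell\delta)\ge\sum_{k<\ell}\log(c_{\epsilon,\theta}z_k)=-(1+o(1))\frac{\log^2(1/\delta)}{2(1-\epsilon)\alpha\delta}.$$

Letting $\epsilon\downarrow0$ proves (7).

*Projection.* A base sample in the half-ball $\mathcal B_x\cap\{\psi<0\}$ projects to a point of $\mathcal B_x$ with $\psi=0$. The probability of this half-ball is bounded below. The same argument with $\epsilon=0$ needs $O(\log(1/\delta)/\delta)$ such steps. ∎

### (iv) Proof of Lemma IV.1

Condition on $\theta_j=\theta$. The update is $\Delta=(\bar\eta/B)\sum_{i=1}^BX_i$, where the $X_i$ are independent copies of $X=(1-q)\widehat QA/\bar r$. Since $(1-q)|\widehat Q|\le\bar r$, we have $\|X\|\le a$ and $|\theta^\top X|\le G(u_K)+G(v)$, with $G=0$ at the absorbing state. By (4),

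$$\mathbb E\,e^{|\theta^\top X|/2}\le4^me^\Lambda.\tag{13}$$

We next bound the mean. Along a rollout, define

$$S_k=\sigma^{-2}\sum_{i=0}^k\Phi(x_i)^\top\big(u_i-\mathbb E[u_i\mid x_i]\big).$$

Averaging over $v$, $K$, and $H$, and using $q^i\,\mathbb P(H\ge i)=\gamma^i$, gives

$$\mathbb E X=\frac{(1-q)(1-\gamma)}{\bar r}\sum_{k\ge0}\gamma^k\,\mathbb E[r_kS_k].\tag{14}$$

The process $S_k$ is a martingale with increments bounded by $a$. The increments of $\theta^\top S_k$ are $\mathbb E[G(u_i)\mid x_i]-G(u_i)$, whose second moments are bounded by (4). Thus $\mathbb E\|S_k\|^2$ and $\mathbb E(\theta^\top S_k)^2$ are at most $C(k+1)$.

Jensen's inequality gives $(1-\gamma)\sum_k\gamma^k\sqrt{k+1}\le(1-\gamma)^{-1/2}$. Since $1-q\le1-\gamma$, it follows that

$$\|\mathbb EX\|+|\theta^\top\mathbb EX|\le C\sqrt{1-\gamma}.\tag{15}$$

For $0\le s\le1/4$ and real $\xi$, we have $e^{s\xi}\le1+s\xi+Cs^2e^{|\xi|/2}$. Apply this with $\xi=\theta^\top X$ and $s=\bar\eta/(4B)$. Independence, (13), and (15) give

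$$\mathbb E\,e^{\theta^\top\Delta/4}\le e^{C\omega}.$$

Also, $\|\Delta\|\le a$ and $\mathbb E\|\Delta\|^2\le C\bar\eta^2(B^{-1}+1-\gamma)\le C\omega$. Hence $\mathbb E\,e^{\|\Delta\|^2/8}\le e^{C\omega}$. By the Cauchy–Schwarz inequality,

$$\mathbb E\exp\Big(\frac{\|\theta+\Delta\|^2-\|\theta\|^2}{16}\Big)\le e^{C\omega}.$$

After enlarging $C$, the process $\exp((\|\theta_j\|^2-\|\theta_0\|^2-C\omega j)/16)$ is a nonnegative supermartingale starting at one. Ville's maximal inequality completes the proof. ∎

### (v) Proof of Theorem IV.2

Apply Lemma IV.1 with $z=c/\delta^2$. For sufficiently small $c$ and $\delta$, condition (8) gives $\kappa_{\theta_j}M_\psi\delta\le e^{-6}$ for all $j\le T$, except with probability $e^{-c/\delta^2}$. This implies (6).

Now condition on any $\theta_j$ satisfying that inequality. The length of a rollout is independent of its trajectory. By (6), the rollout reaches $\{h\le b\}$ with probability at most

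$$\mathbb E[K+H+2]\,e^{-1/(\alpha\delta)}\le\frac{3}{1-\gamma}\,e^{-1/(\alpha\delta)}.$$

A union bound over the $BT$ rollouts finishes the proof. ∎

### (vi) Proof of Lemma V.1

Here $m=2$ and $\Lambda=1$. For $R=\|\theta\|>0$, set

$$\hat\theta=\theta/R,\qquad W(x)=1-\hat\theta^\top x=h(x)+\tfrac12\|\hat\theta-x\|^2,\qquad \nu(x)=\max_{w\in\mathcal C_0(x)}\hat\theta^\top w.$$

Fix $x\in\mathcal S$, draw $u\sim\pi_\theta(\cdot\mid x)$, and let $x^+=x+\delta u$ be the next point before any absorption. Then

$$h(x^+)=(1-\delta)h(x)+\delta\psi(x,u)-\tfrac12\delta^2\|u\|^2\ge-\delta^2.\tag{16}$$

We need three estimates, valid for every $R>0$.

*The state approaches $\hat\theta$.* The input $w=(\hat\theta-x)/2\in\mathcal U$ has $\psi(x,w)=\hat\theta^\top w=W/2\ge0$. Thus $\nu\ge W/2$. Since $G=R(\nu-\hat\theta^\top u)$ has mean at most $3$,

$$\mathbb E\,W(x^+)\le W-\delta\nu+3\delta/R\le(1-\delta/2)W+3\delta/R.\tag{17}$$

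*The input does not vanish.* Some vertex $w$ of the polygon $\mathcal C_0(x)$ maximizes $\theta^\top w$. Every vertex lies on $\partial\mathcal U$, so $\|w\|\ge1$. Therefore $\|u/4+3w/4\|\ge1/3$, and (9) with $s=3/4$ gives

$$\mathbb P(\|u\|\ge1/3)\ge p_0:=e^{-1}/16.\tag{18}$$

This also holds for $\theta=0$. In particular, $\mathbb E\|u\|^2/2\ge c_0:=p_0/18$.

*The constraint is nearly active near $\hat\theta$.* We claim that

$$\mathbb E\,\psi(x,u)\le18/R+50W.\tag{19}$$

If $W>1/25$, this follows from $\psi\le2$. Otherwise, every $w\in\mathcal C_0(x)$ satisfies

$$\hat\theta^\top w\le h+\sqrt2\,\|\hat\theta-x\|\le W+2\sqrt W\le\tfrac12.$$

Thus $\hat\theta\in\mathcal U\setminus\mathcal C_0(x)$. The segment from $u$ to $\hat\theta$ stays in $\mathcal C_0(x)$ up to the fraction $\psi(x,u)/(x^\top(\hat\theta-u))\ge\psi(x,u)/3$ of its length. Moving that far increases $\hat\theta^\top u$ by at least $\psi(x,u)/6$. Hence $\psi\le6G/R$, which proves (19).

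Now let $Z=h+200W+2c_0\delta$ and $C_0=1236/c_0$. For $R\ge R_\delta$, (16)–(19) give

$$\mathbb E\,Z(x^+)\le(1-\delta/4)(h+200W)+\frac{618\delta}{R}-c_0\delta^2+2c_0\delta\le(1-\delta/4)Z(x).$$

Moreover, $Z\ge2c_0\delta$ on $\mathcal S$, and $Z(x^+)\ge2c_0\delta-201\delta^2\ge0$ for small $\delta$.

Let $I_k$ indicate that $x_0,\dots,x_k\in\mathcal S$. By convexity of the disc, this is equivalent to safety on $[0,t_k]$. Since $Z(x^+)\ge0$, we obtain $\mathbb E[Z(x_{k+1})I_{k+1}]\le(1-\delta/4)\,\mathbb E[Z(x_k)I_k]$. Therefore $\mathbb P(I_k=1)\le C\delta^{-1}e^{-k\delta/4}$, and

$$\mathbb P(I_{k_\delta}=1)\le C\delta,\qquad k_\delta:=\lceil8\log(1/\delta)/\delta\rceil.\tag{20}$$

This proves the lemma. ∎

### (vii) Proof of Theorem V.2

**Part 1.** Take $r=\varphi(u^{(1)})$, where $u^{(1)}$ is the first coordinate and $\varphi$ is odd, nondecreasing, and bounded by one. Give the absorbing state reward zero.

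For $k\le1/(6\delta)$, we have $\|x_k\|\le1/4$, and hence $\mathcal C_0(x_k)=\mathcal U$. These inputs are therefore independent. Their first coordinate $Y$ has density proportional to $e^{\vartheta(y-1)-y^2/2}$ on $[-1,1]$, where $\vartheta=\theta^{(1)}$. For these $k$,

$$\mathbb E[r_kS_k^{(1)}]=\Gamma:=\tfrac12\,\mathbb E\big[(\varphi(Y)-\varphi(Y'))(Y-Y')\big],$$

where $Y'$ is an independent copy of $Y$. The integrand is nonnegative. The remaining terms in (14) are bounded by $\sum_{k>1/(6\delta)}2(k+1)\gamma^k$, so

$$\mathbb E X^{(1)}\ge c\,\Gamma-Ce^{-c/\delta}.\tag{21}$$

We bound $\Gamma$ for $|\vartheta|\le R_\delta$. By symmetry, assume $\vartheta\ge0$, and put $\lambda=1/(1+\vartheta)$. The normalizer is at most $\min\{2,1/\vartheta\}\le3\lambda$. The density is therefore at least $c/\lambda$ on $[1-\lambda,1]$.

Choose $\epsilon=1/(4(1+R_\delta))\le\lambda/4$ and $\varphi=\mathbf 1_{[1-\epsilon,1]}-\mathbf 1_{[-1,-1+\epsilon]}$. The event

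$$Y\ge1-\epsilon,\qquad Y'\in[1-\lambda,1-\lambda/2]$$

has probability at least $c\epsilon/\lambda$. On it, the integrand is at least $\lambda/4$. Thus $\Gamma\ge c\delta$.

By (21), $\theta_j^{(1)}$ has conditional drift at least $c\bar\eta\delta$ before $N_{\rm dep}$. Optional stopping gives $c\bar\eta\delta\,\mathbb E[N_{\rm dep}\wedge n]\le R_\delta+a$ for every $n$. Since $\omega\le2\bar\eta$, the first claim follows.

For the second claim, take $\varphi(y)=((1+y)^\beta-(1-y)^\beta)/2$ and replace $\epsilon$ by $\lambda/4$ in the event above. This gives $\Gamma\ge c\lambda^{1+\beta}\ge c\delta^{1+\beta}$, and the same stopping argument applies.

**Part 2.** We keep the notation of items (iv) and (vi). The hypothesis on $\gamma$ gives $\mathbb P(K\ge k_\delta)=\gamma^{k_\delta}\ge e^{-18}$. We first prove that, for every $\theta$,

$$\mathbb E\|A\|^2+\mathbb P(I_K=0)\ge c.\tag{22}$$

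For $R\ge R_\delta$, (20) shows that the second term alone is at least $c$.

For $0<R<R_\delta$, put $d_k=\mathbb E[(W(x_k)+\delta^2)I_k]\ge0$. Since $W(x^+)+\delta^2\ge0$, (17) gives

$$d_{k+1}\le d_k-\delta\,\mathbb E[\nu(x_k)I_k]+3\delta/R.\tag{23}$$

Using $\nu\ge W/2$ and iterating yields $d_k\le2e^{-k\delta/2}+\delta^2+6/R$. As $1/R>\delta/C_0$, we have $d_{k_\delta}\le7/R$ for small $\delta$. Now sum (23) over $k\ge k_\delta$ with weights $(1-\gamma)\gamma^{k-k_\delta}$. Nonnegativity of the $d_k$ gives

$$\mathbb E[\nu(x_K)I_K\mid K\ge k_\delta]\le\frac{1-\gamma}{\delta}\,d_{k_\delta}+\frac3R\le\frac{10}{R}.$$

By Markov's inequality, with probability at least $e^{-18}/2$, either $I_K=0$ or

$$I_K=1\quad\text{and}\quad\max_{w\in\mathcal C_0(x_K)}\theta^\top w\le20.$$

This alternative also holds trivially when $R=0$. In the second case, apply (9) with $w=0\in\mathcal C_0(x_K)$ and $s=9/10$. It gives $\mathbb P(\|u_K\|\le1/6\mid x_K)\ge10^{-2}e^{-19}$. Together with (18) for the conditionally independent sample $v$, this shows that $\|A\|\ge1/6$ with conditional probability at least $c$. This proves (22).

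The reward hypothesis gives $\|X\|\ge(r_{\min}/\bar r)(1-q^{H+1})\|A\|$. Here $H$ is independent of $A$, and $\mathbb E[1-q^{H+1}]=1/(1+q)\ge1/2$. Therefore

$$\mathbb E\|\Delta\|^2\ge\frac{\bar\eta^2}{B}\,\mathbb E\|X\|^2\ge\frac{c\bar\eta^2}{B}\,\mathbb E\|A\|^2.$$

Let $V_j$ indicate a violation in batch $j$, and let $\mathcal F_j$ be the history before that batch. By (15), (22), and $\bar\eta^2/B\le1$,

$$\mathbb E\big[\|\theta_{j+1}\|^2-\|\theta_j\|^2+V_j\mid\mathcal F_j\big]\ge\frac{c\bar\eta^2}{B}-C\bar\eta\sqrt{1-\gamma}.$$

For large $C_1$, the negative term is at most half the positive term. For constant $r$, it is absent, because (14) gives $\mathbb EX=0$. Summing over $j<N_{\rm tr}\wedge n$ yields

$$\frac{c\bar\eta^2}{B}\,\mathbb E[N_{\rm tr}\wedge n]\le1+\mathbb E\|\theta_{N_{\rm tr}\wedge n}\|^2.\tag{24}$$

Finally, let $L$ count the indices $j<N_{\rm tr}$ with $\|\theta_j\|\ge R_\delta$. Each such batch contains a violation with conditional probability at least $c$, so $\mathbb P(L>i)\le(1-c)^i$. Updates have length at most $a$, so $\|\theta_j\|\le R_\delta+a(L+1)$ for $j\le N_{\rm tr}$. The right-hand side of (24) is thus at most $C/\delta^2$. Letting $n\to\infty$ proves the first inequality. The second follows because the step-size condition gives $\omega\le2\bar\eta^2/B$. ∎
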